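\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathds{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Short Proofs for Time-Optimal Bipartite Control]
{Short Proofs for the Time-Optimal Control of Small Bipartite Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short proofs are given for the speed limits and minimal (infimum) times found by Malvetti and Van Damme for pure states of closed bipartite systems under fast local unitary control.
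For two qubits, two bosonic qubits and two fermionic four-level systems, one argument identifies the speed limit with half the spectral width of a real symmetric matrix.
For fermionic couplings $A\otimes A$ this replaces their two bounds by an equality.
For two qutrits with coupling $A\otimes B$, where both factors have distinct equidistant eigenvalues, the minimal time from a product state to any state follows from a trigonometric identity, without the Pontryagin Maximum Principle.

\bigskip
\noindent\textbf{Keywords.} Entanglement generation, quantum speed limit, local unitary control, magic basis, verification function

\medskip
\noindent\textbf{MSC Codes.} 81Q93, 81P42, 15A18, 49L20
\end{abstract}

\maketitle

\section{Introduction}

Many quantum technologies consume entanglement, which has to be produced by an interaction between subsystems.
When local operations are much faster than this interaction, the time needed to prepare a pure state is governed by the motion of its singular values.
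Malvetti~\cite{Mal24} describes this motion by a reduced control system, and Malvetti and Van Damme~\cite{MV24} use it to solve time-optimal problems in low dimensions.
Their main result has two parts, and we prove both.

The first part concerns systems whose entanglement is a single angle.
Its exact speed limit is found for two qubits, together with an optimal protocol, and for two bosonic qubits; for two fermionic four-level systems with coupling $A\otimes A$ it is bounded from both sides~\cite[Props.~3.2, 3.3, 3.6, 3.8]{MV24}.
The proofs are three separate optimizations over the local group, using Kostant's convexity theorem, the Schur--Horn theorem and majorization, followed by a lifting formula.
The two-qubit value goes back to D\"ur et al.~\cite{DVCLP01}, whose short derivation also maximizes a matrix element over local bases.
Here no such maximization is carried out: in all three cases the speed limit and an optimal trajectory are read off from two eigenvectors.
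The ingredients are known.
They are the Mandelstam--Tamm type bound on the distance to the product states (cf.~\cite{BPPSS13,Rud21}), the magic basis~\cite{HW97} with its bosonic and fermionic versions~\cite{ESBL02}, and the input states of Kraus and Cirac~\cite{KC01}.
We observe that these states saturate that bound once a suitable local term is subtracted.

The second part concerns two qutrits with coupling $A\otimes B$, where both factors have equidistant eigenvalues.
In~\cite[Sec.~4]{MV24} the fastest path from a product state to any target is selected from a classification of the constant, switching and singular extremals of the Pontryagin Maximum Principle.
This is the only earlier derivation that we know; Billig~\cite{Bil14} obtained arcs of the same shape for a related problem on $\mathrm{SO}(3)$, also from the Maximum Principle.
We keep the path and the bound on the generators from~\cite{MV24}, but replace the analysis of extremals by differentiating the duration of the path with respect to its endpoint.
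This is the classical verification method (cf.~\cite{Bol66}), and our contribution is the identity~\eqref{eq:identity} which makes it work.

No result of~\cite{Mal24,MV24} is assumed, including the equivalence of the full and reduced systems.
We construct optimal and stabilizing controls directly, and do not rederive the particular compensating Hamiltonians or the numerical observations of~\cite{MV24}.

\subsection{Outline}
Section~\ref{sec:systems} fixes the setting.
Section~\ref{sec:angle} proves the first part (Proposition~\ref{prop:angle} and its corollaries).
Section~\ref{sec:qutrits}, which is independent of it, proves the second (Propositions~\ref{prop:reduced} and~\ref{prop:full}).

\section{Control Systems}\label{sec:systems}

\subsection{Full Control System}
States are unit vectors $\psi\in\C^d\otimes\C^d$, also viewed as $d\times d$ matrices.
\emph{Local} Hamiltonians and unitaries have the form $E\otimes\id+\id\otimes F$ and $V\otimes W$.
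For bosons and fermions we require $E=F$ and $V=W$, and restrict all operators to the symmetric or antisymmetric subspace.
Given a coupling Hamiltonian $H_0$, the dynamics are
\begin{equation}\label{eq:B}\tag{\sf B}
\dot\psi=-\iu\big(H_0+L(t)\big)\psi .
\end{equation}
The control $L$ is any locally integrable function with values in a fixed real vector space of local Hamiltonians which generates the whole local Lie algebra.

Every local unitary is a finite product of exponentials of control Hamiltonians.
By scaling up the controls it can therefore be applied with arbitrarily small error in arbitrarily short time.
The Lie product formula then approximates $e^{-\iu t(H_0+L)}$, for any local $L$, in time arbitrarily close to $t$.
Accordingly, as in~\cite{KBG01}, the \emph{minimal time} from $\psi_0$ to $\psi_1$ means the infimum of all $t$ such that $\psi_1$ is a limit of states reachable from $\psi_0$ within time $t$.

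\subsection{Reduced Control System}
By the Schmidt, Autonne--Takagi and Hua decompositions, every state equals $U\ket\sigma$ with $U$ a local unitary, $\ket\sigma=\sum_j\sigma_j\ket{jj}$ and $\sigma_j\geq0$.
For fermions, $\ket{jj}$ stands for the normalized vector $\ket{2j-1}\wedge\ket{2j}$.
The $\sigma_j$ are unique up to order, and the state is \emph{regular} if they are distinct and non-zero.
At a regular state, first-order perturbation theory for $\psi\psi^*$ gives $\dot\sigma_j=\Re\bra{jj}U^*\dot\psi$, that is,
\begin{equation}\label{eq:R}\tag{\sf R}
\dot\sigma=M_U\sigma,\qquad (M_U)_{jk}=\Im\bra{jj}U^*H_0U\ket{kk}.
\end{equation}
Local terms do not contribute, since their matrix elements between the $\ket{jj}$ are real.
The \emph{reduced system} is~\eqref{eq:R} on the whole unit sphere, with $U$ as a measurable control.
The \emph{relaxed system} also admits convex combinations of the skew-symmetric matrices $M_U$.

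\section{Time-Optimal Control of the Schmidt Angle}\label{sec:angle}

In this section the state space is $\C^2\otimes\C^2$, $\operatorname{Sym}^2\C^2$ or $\bigwedge^2\C^4$, of dimension $n=4$, $3$ or $6$.
Then $\sigma=(\cos\chi,\sin\chi)$ with \emph{Schmidt angle} $\chi\in[0,\pi/4]$.
The \emph{speed limit} is $\omega^\star=\max_U|(M_U)_{21}|$.
By~\eqref{eq:R} it is the largest value of $|\dot\chi|$ at a regular state.

\subsection{A common argument}

\begin{lemma}\label{lem:speed}
For any local Hamiltonian $L_0$, every solution of~\eqref{eq:B} satisfies $|\chi(t)-\chi(0)|\leq\|H_0-L_0\|\,t$, where $\|\cdot\|$ is the operator norm.
\end{lemma}

\begin{proof}
By the variational formula for the largest singular value, $\cos\chi$ is the maximum of $\Re\braket{f|\psi}$ over the states $f$ of Schmidt angle $0$.
So $\chi$ is the spherical distance from $\psi$ to a fixed set.
If $U(t)$ is the propagator of $L_0+L(t)$, then $U^*\psi$ has the same Schmidt angle as $\psi$ and moves with speed $\|(H_0-L_0)\psi\|$.
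\end{proof}

The right choice of $L_0$ is visible in the magic basis~\cite{HW97,ESBL02}, whose construction we recall.

\begin{lemma}\label{lem:magic}
There are orthonormal coordinates $\zeta\in\C^n$ in which $\sin2\chi=|\zeta^\top\zeta|$, and in which the traceless local Hamiltonians are exactly the purely imaginary Hermitian matrices.
\end{lemma}

\begin{proof}
Let $q=2\det\psi$, or $q=4\operatorname{Pf}\psi$ for fermions, so that $|q|=\sin2\chi$.
In the standard orthonormal coordinates $q$ reads $2ab-2cd$, $2ab-c^2$ or $2ab-2cd+2ef$.
Since $2ab=\big(\frac{a+b}{\sqrt2}\big)^2+\big(\iu\frac{a-b}{\sqrt2}\big)^2$, a unitary change of coordinates gives $q=\zeta^\top\zeta$.
The local algebra $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$, $\mathfrak{su}(2)$ or $\mathfrak{su}(4)$ acts faithfully and preserves $q$ and the norm, so it embeds in $\mathfrak{so}(n,\R)$.
Both algebras have dimension $6$, $3$ or $15$ respectively.
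\end{proof}

From now on ``real'' refers to these coordinates.
Since the imaginary part of $H_0$ is local, we can always write $H_0=S+L_0$ with $S$ real symmetric and $L_0$ local.

\begin{proposition}\label{prop:angle}
For any such decomposition,
\[
\omega^\star=\tfrac12\big(\lambda_{\max}(S)-\lambda_{\min}(S)\big).
\]
If $\omega^\star>0$, the minimal time between states with Schmidt angles $\chi_0$ and $\chi_1$ is $|\chi_1-\chi_0|/\omega^\star$.
It is realized by a constant local Hamiltonian, preceded and followed by an instantaneous local unitary.
\end{proposition}

\begin{proof}
Move a multiple of the identity from $S$ to $L_0$, so that the extreme eigenvalues of $S$ are $\pm\omega$ with $\omega=\|S\|$.
By Lemma~\ref{lem:speed}, $\chi$ changes at rate at most $\omega$.
Let $e_\pm$ be corresponding real orthonormal eigenvectors.
The control $-L_0$ has the solution
\begin{equation}\label{eq:curve}
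\zeta(t)=\tfrac1{\sqrt2}\big(e^{-\iu\omega t}e_++\iu e^{\iu\omega t}e_-\big),
\qquad \sin2\chi=|\zeta^\top\zeta|=|\sin2\omega t| .
\end{equation}
Along it $\chi$ runs from $0$ to $\pi/4$ and back at speed exactly $\omega$.
Local unitaries join any state to the points of this curve with the same Schmidt angle.
\end{proof}

Any Schmidt angle $\chi=\pi/4-\alpha$ can also be stabilized.
Take a real unit eigenvector $a\perp e_\pm$ of $S$, with eigenvalue $\lambda$, and a real unit vector $b$ in the span of $e_\pm$ with $b^\top Sb=\lambda$.
Then $w=(S-\lambda)b$ is orthogonal to $a$ and $b$.
Hence the state $a\cos\alpha+\iu b\sin\alpha$, whose Schmidt angle is $\chi$, is annihilated by $S-\lambda+\iu\tan\alpha\,(aw^\top-wa^\top)$.
This operator differs from $H_0$ by a local Hamiltonian.

\subsection{Distinguishable and bosonic qubits}
Up to local terms, $H_0=\sum_{i,j=1}^3C_{ij}P_i\otimes P_j$, where the $P_i$ are the Pauli matrices and $C$ is real, and symmetric for bosons.

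\begin{corollary}
For distinguishable qubits $\omega^\star=s_1+s_2$, where $s_1\geq s_2\geq s_3\geq0$ are the singular values of $C$.
For bosonic qubits $\omega^\star=\ell_1-\ell_3$, where $\ell_1\geq\ell_2\geq\ell_3$ are the eigenvalues of $C$.
\end{corollary}

\begin{proof}
Conjugation by $\mathrm{SU}(2)$ rotates the Pauli matrices by arbitrary elements of $\mathrm{SO}(3)$, so we may assume $C=\pm\diag(s_i)$ or $C=\diag(\ell_i)$ respectively.
Each $P_i\otimes P_i=\frac12(P_i\otimes\id+\id\otimes P_i)^2-\id$ is real by Lemma~\ref{lem:magic}, so we take $S=\sum_iC_{ii}P_i\otimes P_i$.
Its eigenvalues are $\tr C-2C_{ii}$ on the three symmetric Bell states, and $-\tr C$ on the singlet, which is absent for bosons.
The spectral width is thus $2(s_1+s_2)$ or $2(\ell_1-\ell_3)$.
\end{proof}

In particular, let $H_0\neq0$ be a two-qubit coupling without local part.
Then the control in~\eqref{eq:curve} is only a global phase, and the product state $\zeta(0)$ becomes maximally entangled in the minimal time $\frac{\pi/4}{s_1+s_2}$.
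This recovers the protocol of~\cite[Prop.~3.3]{MV24}.

\subsection{Fermionic four-level systems}

\begin{corollary}
If $H_0=A\otimes A$ on $\bigwedge^2\C^4$ and the Hermitian matrix $A$ has eigenvalues $\ell_1\geq\dots\geq\ell_4$, then
\[
\omega^\star=\tfrac14(\ell_1-\ell_3)(\ell_2-\ell_4)\leq\tfrac1{16}(\ell_1+\ell_2-\ell_3-\ell_4)^2 .
\]
\end{corollary}

\begin{proof}
Shifting $A$ changes $H_0$ by a local term, so let $\tr A=0$.
Then $S=\frac12(A\otimes\id+\id\otimes A)^2$ is real and $H_0-S$ is local.
The eigenvalues of $S$ are $\frac12(\ell_i+\ell_j)^2$ for $i<j$, and complementary pairs give equal values.
As $\ell_1+\ell_2\geq\ell_1+\ell_3\geq|\ell_1+\ell_4|$, we get
$4\omega^\star=(\ell_1+\ell_2)^2-(\ell_1+\ell_4)^2=(\ell_1-\ell_3)(\ell_2-\ell_4)$.
The inequality is that of the arithmetic and geometric means.
\end{proof}

These two expressions are the bounds of~\cite[Prop.~3.8]{MV24}, so the lower one is always exact.

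\section{Time-Optimal Control of Two Qutrits}\label{sec:qutrits}

Let $H_0=A\otimes B$ on $\C^3\otimes\C^3$, where $A$ and $B$ are Hermitian with equidistant eigenvalues, of spacings $\delta_A,\delta_B>0$.
We discard local terms and measure time in units of $1/(\delta_A\delta_B)$.
Thus, throughout this section, both $A$ and $B$ have eigenvalues $1,0,-1$.

\subsection{The generators}
Write $\sigma=(x,y,z)$, and identify $M_U$ with the vector $u\in\R^3$ for which $M_U\sigma=u\times\sigma$.
The following lemma is~\cite[Cor.~4.3]{MV24}, with essentially the same proof.

\begin{lemma}\label{lem:octa}
The convex hull of the $M_U$ is the octahedron $\|u\|_1=|u_x|+|u_y|+|u_z|\leq1$.
\end{lemma}

\begin{proof}
With $U^*H_0U=\tilde A\otimes\tilde B$, where $\tilde A$ and $\tilde B$ are unitary conjugates of $A$ and $B$,
\[
\|u\|_1=\sum_{j<k}|\Im(\tilde A_{jk}\tilde B_{jk})|
\leq\tfrac12\sum_{j<k}\big(|\tilde A_{jk}|^2+|\tilde B_{jk}|^2\big)
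\leq\tfrac14\tr(A^2+B^2)=1 .
\]
Conversely, for $j\neq k$ both factors of
\[
G_{jk}=\big(\ket j\!\bra k+\ket k\!\bra j\big)\otimes\big(\iu\ket j\!\bra k-\iu\ket k\!\bra j\big)
\]
have eigenvalues $1,0,-1$, so $G_{jk}$ is a local conjugate of $H_0$.
The operator $-\iu G_{jk}$ sends $\ket{kk}$ to $\ket{jj}$, sends $\ket{jj}$ to $-\ket{kk}$, and annihilates the third diagonal basis state.
This gives the six vertices.
\end{proof}

\subsection{Verifying the optimal path}
Sorting absolute values maps the sphere onto the \emph{Weyl chamber} $\mathcal W=\{z\geq x\geq y\geq0\}$.
There we use the angles defined by
\[
\sigma=(\cos\theta\sin\phi,\ \sin\theta,\ \cos\theta\cos\phi),\qquad \sin\beta=\tan\theta .
\]
They satisfy $0\leq\theta\leq\beta\leq\phi\leq\pi/4$, with $\beta=\phi$ exactly on the wall $x=y$.

The path of~\cite[Sec.~4.2]{MV24} from the pole $(0,0,1)$ to $\sigma\in\mathcal W$ consists of two arcs.
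First, $u=(-\frac12,\frac12,0)$ moves along the wall, with $x=y=\frac1{\sqrt2}\sin\frac t{\sqrt2}$, up to the latitude $\theta$.
Then $u=(0,1,0)$ raises the longitude from $\beta$ to $\phi$.
The durations are
\begin{align*}
T_1&=\sqrt2\arcsin(\sqrt2\sin\theta)=\sqrt2\arccos\sqrt{1-2y^2},\\
T_2&=\phi-\beta=\arccos\frac{xy+z\sqrt{1-2y^2}}{1-y^2}.
\end{align*}
We regard $T=T_1+T_2$ as a function of $\sigma$.
Since $y^2\leq\frac13$ on $\mathcal W$, the expressions in the angles extend it smoothly to a neighborhood of $\mathcal W$.

\begin{lemma}\label{lem:identity}
If $\sigma\in\mathcal W$ and $\dot\sigma=u\times\sigma$, then
\begin{equation}\label{eq:identity}
\dot T=u_y-u_x\cos T_2+u_z\sin T_2 .
\end{equation}
In particular $|\dot T|\leq\|u\|_1$.
\end{lemma}

\begin{proof}
In spherical coordinates the equation of motion is
\[
\dot\theta=u_z\sin\phi-u_x\cos\phi,\qquad
\dot\phi=u_y-\sin\beta\,(u_x\sin\phi+u_z\cos\phi).
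\]
Using $1-2\sin^2\theta=\cos^2\theta\cos^2\beta$ we find
\[
\frac{d(T_1-\beta)}{d\theta}=\frac2{\cos\beta}-\frac{1+\sin^2\beta}{\cos\beta}=\cos\beta .
\]
Hence $\dot T=\dot\phi+\dot\theta\cos\beta=u_y-u_x\cos(\phi-\beta)+u_z\sin(\phi-\beta)$.
\end{proof}

\begin{proposition}\label{prop:reduced}
In the relaxed system, the least time from the pole to $\tau\in\mathcal W$ is $T(\tau)$.
The two-arc path is the only optimal path contained in $\mathcal W$.
\end{proposition}

\begin{proof}
Sorting a solution gives a solution in $\mathcal W$.
Indeed, the sorted path is Lipschitz, and almost everywhere it agrees, along with its derivative, with one of the finitely many signed permutations of the original path.
These preserve the octahedron.
As $T$ vanishes at the pole and $\dot T\leq1$, no solution reaches $\tau$ before time $T(\tau)$, when the two-arc path does.

An optimal path in $\mathcal W$ has $\dot T=1$ almost everywhere.
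Where $T_2>0$, identity~\eqref{eq:identity} then forces $u=(0,1,0)$, and so $\dot T_2=1$.
Thus the path never returns to the wall $T_2=0$ after leaving it, and it ends with the second arc.
Before that it lies on the wall, where $T=t$ determines its position.
\end{proof}

The same holds without relaxation.
As in~\cite[Sec.~4.3]{MV24}, the generator $(-\frac12,\frac12,0)$ is obtained by replacing $\ket1$ with $(\ket1+\ket2)/\sqrt2$ in both factors of $G_{13}$.

\subsection{Passing to the full system}
For a state $\psi$, let $T(\psi)$ be the value of $T$ at its sorted singular values.
This is a continuous function of $\psi$.

\begin{proposition}\label{prop:full}
For the coupling and time unit of this section, the minimal time in~\eqref{eq:B} from a product state to a state $\psi_1$, or back, is $T(\psi_1)$.
For maximally entangled $\psi_1$ it equals $\sqrt2\arccos(1/\sqrt3)$.
\end{proposition}

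\begin{proof}
For the lower bound we show that $|T(\psi(t))-T(\psi(0))|\leq t$ along every solution.
The endpoint depends continuously on the control in the $L^1$ norm, so it suffices to treat step functions, and hence constant controls.
By continuity we may also take $\psi(0)$ regular.
The product of the determinant and the discriminant of $\psi\psi^*$ is then analytic in time and initially non-zero, so $\psi$ is regular at all but finitely many times in $[0,t]$.
Between these times~\eqref{eq:R} holds, and Lemmas~\ref{lem:octa} and~\ref{lem:identity} give $|\dot T|\leq1$.

For the upper bound we may, after local unitaries, start at $\ket{33}$ and take $\psi_1=\ket\tau$ with $\tau\in\mathcal W$.
The operators $-\iu G_{13}$ and $-\iu G_{23}$ preserve the span of the $\ket{jj}$, and act on it as $u=(0,1,0)$ and $u=(-1,0,0)$.
With $T_i=T_i(\tau)$, the Lie product formula therefore gives
\[
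e^{-\iu T_2G_{13}}\Big(e^{-\iu\frac{T_1}{2N}G_{13}}\,e^{-\iu\frac{T_1}{2N}G_{23}}\Big)^N\ket{33}\longrightarrow\ket\tau
\qquad(N\to\infty).
\]
Each factor is a free evolution between two local unitaries, and the durations add up to $T(\tau)$.
Since $G_{kj}=-G_{jk}$, the inverse sequence is available too.
Finally, $\tau=\frac1{\sqrt3}(1,1,1)$ has $T_1=\sqrt2\arccos(1/\sqrt3)$ and $T_2=0$.
\end{proof}

To stabilize the singular values so obtained, choose local bases in which $A=B=\diag(1,0,-1)$.
There $H_0-A^2\otimes\id$ annihilates every diagonal state $\ket\tau$.

\end{document}
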